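# Sharp thresholds for the positive definiteness of global and sequential Lanczos kernels on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global and the sequential block Lanczos method are cheap ways to approximate $N$ columns of a kernel on a graph, but their collocation matrices need not be positive definite. We determine how long this defect can last, in exact arithmetic and in the worst case over weighted graphs with Laplacian spectrum in $[0,\Lambda]$. For the spline kernel $(\mathbf L+\epsilon\mathbf I)^{-s}$ with $\epsilon<\Lambda$, the last failing step is asymptotic to $\log N/(4\operatorname{artanh}\sqrt{\epsilon/\Lambda})$ as $N\to\infty$. For the diffusion kernel $e^{-t\mathbf L}$, with $N\ge2$ and $t\to\infty$, it is asymptotic to $c\,t\Lambda$. Here $c$ is an explicit function of the limit of $\log N/(t\Lambda)$ that increases from $1.1167\ldots$ to $3.5911\ldots$. Both results follow from a formula for the worst-case spectral-norm error after $m$ steps. This formula is sharp up to a power of $m$, provided that $m\ge t\Lambda$ in the diffusion case. Its proof uses Koebe's theorems on univalent functions. For splines of integer order and large $N$, we also show that no method that selects its polynomials from the diagonal moments of $\mathbf L$ can combine the Chebyshev rate on all graphs with the spectral adaptivity of the classical block Lanczos method.

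## 1. Introduction

A kernel machine on a graph works with a block $\phi(\mathbf L)\mathrm E_W$ of kernel columns. Here $\mathbf L$ is a graph Laplacian, $\phi$ is a positive function, and $\mathrm E_W$ contains the unit vectors of $N$ sampling nodes. The standard choices are the diffusion kernel [11] and the variational spline kernel [14]. The predictor is obtained from a linear system with the collocation matrix $\mathrm E_W^*\phi(\mathbf L)\mathrm E_W$, and it is well defined because this matrix is positive definite.

Erb [8] compared five Krylov approximations of the kernel columns: the classical (cbl), global (gbl) and sequential (sbl) block Lanczos methods, see also [9, 10], and two Chebyshev methods. For all three Lanczos methods he bounded the Frobenius error after $m$ steps by
$$2\sqrt N\,E_{m-1}(\phi),\tag{1}$$
where $E_{m-1}(\phi)$ is the error of best uniform approximation of degree $m-1$ on $[0,\Lambda]$. He proved that the classical method always preserves positive definiteness. He also observed numerically that the two cheaper Lanczos methods can lose it for small $m$. They regain it once (1) is smaller than $\min\phi$.

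We ask how far this last conclusion can be improved. Positive definiteness is controlled by the error in the spectral norm, and so is the predictor estimate in [8, Theorem 5.1]. In this norm the factor $\sqrt N$ is not needed for the classical method [23], [2, Section 9.2], nor for the Chebyshev methods. One might therefore expect it to be an artifact of the Frobenius norm for the other two methods as well.

This is not the case. In Sections 3 and 4 we show that their worst-case spectral error is governed by the function
$$R(x,h)=2\operatorname{arsinh}\Big(\sqrt{x/\Lambda}\,\cosh\frac h2\Big)-h,\qquad h=\frac{\log N}{2m}.\tag{2}$$
For the spline kernel and all $m,N\ge2$, this error equals $e^{-mR(\epsilon,h)}$ up to a power of $m$. A similar formula holds for the diffusion kernel if $m\ge t\Lambda$. The bound (1) corresponds to replacing the hyperbolic cosine in (2) by one. The lower bounds are attained by standard Laplacians of explicit connected weighted graphs.

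In Section 5 we derive the asymptotic thresholds for positive definiteness. For splines with $\epsilon<\Lambda$, the logarithmic growth in $N$ allowed by (1) does occur, and we find its exact constant. For the diffusion kernel, the threshold obtained from (1) is unbounded in $N$, whereas the true one saturates. In Section 6 we show, for splines of integer order, that a loss in the spectral norm is unavoidable for every method that adapts to the spectrum using only inner products within single columns.

The closest earlier results that we know, apart from [8], are the following. Near-optimality of the Lanczos method for a single vector is studied in [1, 3, 18]. Applied to the global or the sequential method, such results control the Frobenius error. Sufficient conditions for the nonsingularity of approximate inverses computed column by column are given in [4]. Lower bounds for general matrix-vector algorithms with one right-hand side are proved in [5]. The advantages of block methods over independent runs are discussed in [2, Section 9.2.4], where a general theory is described as missing. We are not aware of earlier sharp bounds in $N$ for the spectral error or for the loss of definiteness.

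Several of our tools are classical. It is well known that an eigenvalue of small weight can remain hidden from the Lanczos process [19]. The inequalities for bounded univalent functions in Section 3 are due to Pick [15], and the use of such functions for polynomial inequalities is surveyed in [6]. Our Lemma 3.1 refines the general lower bound for orthonormal polynomials outside an interval [20, Chapter 1] by taking their size on the interval into account.

We begin in Section 2 with the notation and an error formula.

## 2. Lanczos approximations of kernels on graphs

### 2.1. Graphs and kernels

As in [8], a *graph Laplacian* is a real symmetric matrix $\mathbf L$ with nonpositive off-diagonal entries, and we assume that its spectrum lies in $[0,\Lambda]$. If its row sums vanish, it is the *standard Laplacian* of a weighted graph. The columns of $\mathrm E_W$ are the unit vectors $e_{\mathrm w}$ of the sampling nodes $\mathrm w\in W$.

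We consider completely monotone functions
$$\phi(\lambda)=\int_0^\infty e^{-u\lambda}\,d\nu(u),\tag{3}$$
with a finite positive measure $\nu$. Formula (3) also defines $\phi(-x)$ for $x>0$ whenever the integral converges. The diffusion kernel $\phi(\lambda)=e^{-t\lambda}$, $t>0$, has $\nu=\delta_t$. The spline kernel $\phi(\lambda)=(\lambda+\epsilon)^{-s}$, $\epsilon,s>0$, has $d\nu=u^{s-1}e^{-\epsilon u}du/\Gamma(s)$.

The letter $C$ denotes constants that may change from line to line. They are absolute, except that in statements on the spline kernel they may depend on $s$, $\epsilon$ and $\Lambda$.

### 2.2. The global and the sequential method

Let $\mu$ be a probability measure on $[0,\Lambda]$ with more than $m$ points in its support. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Let $P$ be the orthonormal polynomial of degree $m$ with positive leading coefficient, and let $\theta_1,\dots,\theta_m\in(0,\Lambda)$ be its zeros. We denote by $p_\mu$ the polynomial of degree less than $m$ that interpolates $\phi$ at these zeros.

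Let $\mu_{\mathrm w}$ be the spectral measure of $\mathbf L$ at $e_{\mathrm w}$. Then $m$ Lanczos steps started at $e_{\mathrm w}$ return $p_{\mu_{\mathrm w}}(\mathbf L)e_{\mathrm w}$, see [17]. The global method is the Lanczos method for the map $\mathrm X\mapsto\mathbf L\mathrm X$ with the Frobenius inner product. The two approximations of $\phi(\mathbf L)\mathrm E_W$ are therefore
$$\mathrm Y^{(\mathrm{sbl})}_m=\big[p_{\mu_{\mathrm w}}(\mathbf L)e_{\mathrm w}\big]_{\mathrm w\in W},\qquad
\mathrm Y^{(\mathrm{gbl})}_m=p_{\bar\mu}(\mathbf L)\mathrm E_W,\qquad \bar\mu=\frac1{|W|}\sum_{\mathrm w\in W}\mu_{\mathrm w}.$$
If one of these measures has at most $m$ support points, the corresponding process terminates with the exact result. We assume exact arithmetic throughout.

For $\mathrm{kr}\in\{\mathrm{gbl},\mathrm{sbl}\}$ we study the worst-case error
$$\mathcal E^{(\mathrm{kr})}(m,N)=\sup\big\|\phi(\mathbf L)\mathrm E_W-\mathrm Y_m^{(\mathrm{kr})}\big\|_2 .$$
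The supremum is taken over all graph Laplacians with spectrum in $[0,\Lambda]$ and all $W$ with $|W|\le N$.

The collocation matrix $\mathrm E_W^*\mathrm Y_m^{(\mathrm{kr})}$ need not be symmetric for the sequential method. We call it positive definite if its quadratic form is positive on all nonzero real vectors. The *threshold* $m^{(\mathrm{kr})}(N)$ is the supremum of all $m$ for which this fails for some such pair $(\mathbf L,W)$. Since $\phi(\mathbf L)\succeq\phi(\Lambda)\mathbf I$, no failure is possible at step $m$ if
$$\mathcal E^{(\mathrm{kr})}(m,N)<\phi(\Lambda).\tag{4}$$

**Lemma 2.1.** *Let $x>0$ and $\lambda\in[0,\Lambda]$. Let $f$ be the density of a sum of independent exponential random variables with rates $\lambda+x,\theta_1+x,\dots,\theta_m+x$. Then*
$$\phi(\lambda)-p_\mu(\lambda)=\frac{(-1)^mP(\lambda)}{(\lambda+x)|P(-x)|}\int_0^\infty e^{ux}f(u)\,d\nu(u).\tag{5}$$
*In particular,*
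$$|\phi(\lambda)-p_\mu(\lambda)|\le\phi(-x)\frac{|P(\lambda)|}{|P(-x)|}.\tag{6}$$

*Proof.* Put $\theta_0=\lambda$. The interpolation error is $\phi[\theta_0,\dots,\theta_m]\prod_{j\ge1}(\lambda-\theta_j)$. By the Hermite–Genocchi formula, the divided difference of $z\mapsto e^{-uz}$ is $(-1)^m$ times the value at $u$ of the convolution of the functions $v\mapsto e^{-\theta_jv}$ on $[0,\infty)$. This value is $e^{ux}f(u)/\prod_{j\ge0}(\theta_j+x)$. Integration against $\nu$ gives (5). One factor of the convolution $f$ is bounded by $\lambda+x$, and the others are probability densities. Hence $f\le\lambda+x$, which gives (6). ∎

### 2.3. The rate function

For $x>0$ and $h\ge0$, define $R(x,h)$ by the first formula in (2) and put $\Psi(x,h)=R(x,h)+h$. Let $g_a$ be the Green function of $\mathbb C\setminus[0,a]$ with pole at infinity. It vanishes on $[0,a]$, and $\cosh g_a(\lambda)=|2\lambda/a-1|$ for all other real $\lambda$. Thus
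$$g_a(\Lambda)=h,\qquad g_a(-x)=\Psi(x,h)\qquad\text{for } a=\Lambda/\cosh^2(h/2).\tag{7}$$
With this value of $a$, differentiation gives
$$\partial_h\Psi=\tanh\frac\Psi2\,\tanh\frac h2,\qquad \partial_x\Psi=\frac1{\sqrt{x(x+a)}}\le\frac1x .\tag{8}$$
In particular, $\Psi$ increases with $h$, while $R$ decreases strictly. The inequalities $2u\le u+\sqrt{1+u^2}\le2u+1/(2u)$, applied to $u=\sinh(\Psi/2)$, yield
$$0\le R(x,h)-\log(x/\Lambda)\le2(1+\Lambda/x)e^{-h}.\tag{9}$$
We therefore set $R(x,\infty)=\log(x/\Lambda)$. Finally, (6) for the Chebyshev measure on $[0,\Lambda]$ shows that
$$E_{m-1}(\phi)\le2\phi(-x)e^{-mR(x,0)}.\tag{10}$$

## 3. Error estimates in the spectral norm

By (6), a large error requires $P$ to be large somewhere on $[0,\Lambda]$. The following lemma shows that this forces additional growth outside the interval.

**Lemma 3.1.** *Let $P$ be the orthonormal polynomial of degree $m\ge1$ of a probability measure on $[0,\Lambda]$. Define $h_P\ge0$ by $\max_{[0,\Lambda]}|P|=e^{mh_P}$. Then, for every $x>0$,*
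$$|P(-x)|\ge\frac{e^{m\Psi(x,h_P)}}{15\,m^2(1+\Lambda/x)}.$$

*Proof.* Let $b_1,b_2,\dots$ be the off-diagonal recurrence coefficients of the measure, and let $\mathbf H_m$ be its $m\times m$ Jacobi matrix. The corner entry of $(z\mathbf I-\mathbf H_m)^{-1}$ has modulus $1/(b_m|P(z)|)$. Since $b_m\le\Lambda/2$ and the spectrum of $\mathbf H_m$ lies in $[0,\Lambda]$,
$$|P(z)|\ge\frac2\Lambda\operatorname{dist}(z,[0,\Lambda]),\qquad z\in\mathbb C.\tag{11}$$

The function $z(w)=-\Lambda(1-w)^2/(4w)$ maps the unit disk $\mathbb D$ conformally onto the complement of $[0,\Lambda]$ in the Riemann sphere. We have $-x=z(e^{-g})$, where $\sinh(g/2)=\sqrt{x/\Lambda}$. Set
$$\eta=\frac{\tanh(g/2)}m\le\frac g2,\qquad \delta=\frac{\eta^2}2=\frac1{2m^2(1+\Lambda/x)}.$$
The circle $|w|=e^{-\eta}$ is mapped to an ellipse at distance $\frac\Lambda2(\cosh\eta-1)$ from $[0,\Lambda]$. By (11), $|P(z(w))|\ge\delta$ on this circle.

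Write $\theta_j=z(\zeta_j)$ with $|\zeta_j|=1$, and put $\zeta_{m+j}=\bar\zeta_j$. Then $z(w)-\theta_j=-\frac{\Lambda}{4w}(1-\zeta_jw)(1-\bar\zeta_jw)$. For a suitable $c_0>0$, the function
$$\sigma(w)=c_0\,w\prod_{j=1}^{2m}(1-\zeta_jw)^{-1/m}$$
is therefore analytic in $\mathbb D$ and satisfies $|\sigma(w)|^m=\delta/|P(z(w))|$. Moreover,
$$\operatorname{Re}\frac{w\sigma'(w)}{\sigma(w)}=\frac1{2m}\sum_{j=1}^{2m}\operatorname{Re}\frac{1+\zeta_jw}{1-\zeta_jw}>0 .$$
Hence $\sigma$ is starlike and univalent [7, Chapter 2], and $|\sigma|$ increases along every radius.

It follows that $F(w)=\sigma(e^{-\eta}w)$ maps $\mathbb D$ univalently into itself, with $F(0)=0$. Choose $|w_0|=1$ such that $|P(z(w_0))|=e^{mh_P}$. Then $F$ omits the value $\xi=\sigma(e^{-\eta}w_0)$, and $0<|\xi|<e^{-h_P}$.

Let $\alpha=|F'(0)|$. For $|\omega|=1$, the function $F_\omega=F/(1-\omega F)^2$ is univalent, vanishes at zero, has $|F_\omega'(0)|=\alpha$, and omits $\xi/(1-\omega\xi)^2$. Koebe's one-quarter theorem and growth theorem [7, Chapter 2] state that $F_\omega(\mathbb D)$ contains the disk of radius $\alpha/4$ about zero, and that $|F_\omega(w)|\le\alpha|w|/(1-|w|)^2$.

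In the first statement we choose $\omega\xi=-|\xi|$ and obtain
$$\alpha\le\frac{4|\xi|}{(1+|\xi|)^2}\le\frac1{\cosh^2(h_P/2)}.$$
In the second we take $w=e^{-(g-\eta)}$ and choose $\omega F(w)=|F(w)|=:e^{-v}$. Together, the two estimates give
$$\sinh\frac v2\ge\cosh\frac{h_P}2\,\sinh\frac{g-\eta}2 .$$
The derivative of $u\mapsto2\operatorname{arsinh}(\cosh(h_P/2)\sinh(u/2))$ is at most $\coth(u/2)$. On $[g/2,g]$ this is at most $2\coth(g/2)$. Consequently $v\ge\Psi(x,h_P)-2/m$. Since $|P(-x)|=\delta e^{mv}$ and $2e^2<15$, the lemma follows. ∎

**Theorem 3.2.** *Let $\phi$ be as in (3), let $\mathrm{kr}\in\{\mathrm{gbl},\mathrm{sbl}\}$, and put $h=\log N/(2m)$. For every $x>0$ with $\phi(-x)<\infty$,*
$$\mathcal E^{(\mathrm{kr})}(m,N)\le45\,m^3\,(1+\Lambda/x)\,\phi(-x)\,e^{-mR(x,h)}.$$

*Proof.* Put $A=15m^2(1+\Lambda/x)\phi(-x)$ and $D=Ae^{-mR(x,h)}$. For each measure $\mu$, Lemma 3.1 and (6) give
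$$|\phi-p_\mu|\le Ae^{-m\Psi(x,h_P)}|P|\qquad\text{on }[0,\Lambda].$$
There are two cases.

(a) If $h_P\le h$, then $\max_{[0,\Lambda]}|\phi-p_\mu|\le Ae^{-mR(x,h_P)}\le D$.

(b) If $h_P>h$, then $\|\phi-p_\mu\|_\mu\le Ae^{-m\Psi(x,h)}=D/\sqrt N$.

For the global method, the spectral error is at most $\max|\phi-p_{\bar\mu}|$. It is also at most the Frobenius error $\sqrt{|W|}\,\|\phi-p_{\bar\mu}\|_{\bar\mu}$. In either case it is bounded by $D$.

For the sequential method, we discard the exact columns and divide the others according to the case of $\mu_{\mathrm w}$. The error columns of type (b) form a matrix of Frobenius norm at most $D$.

Let $W'$ be the set of nodes of type (a). All functions $\phi-p_{\mu_{\mathrm w}}$ belong to the space $X=\operatorname{span}\{\phi,1,\lambda,\dots,\lambda^{m-1}\}$, of dimension at most $m+1$. Choose $\dim X$ points $\lambda_k\in[0,\Lambda]$ that maximize the modulus of the collocation determinant of a basis of $X$. By Cramer's rule, the associated Lagrange functions $l_k\in X$ satisfy $|l_k|\le1$ on $[0,\Lambda]$. The error columns of type (a) form the matrix
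$$\sum_k l_k(\mathbf L)\,\mathrm E_{W'}\operatorname{diag}\big((\phi-p_{\mu_{\mathrm w}})(\lambda_k)\big)_{\mathrm w\in W'},$$
whose norm is at most $(m+1)D$. The total error is thus at most $(m+2)D\le3mD$. ∎

The proof does not use the signs of the entries. The bound therefore holds for every symmetric matrix with spectrum in $[0,\Lambda]$.

## 4. Graphs that attain the error estimates

### 4.1. A bipartite core with attached paths

Fix $a\in(0,\Lambda)$, put $\tau=a/4$, and let $q\ge1$ and $\ell\ge2$ be integers. The graph has $2q$ sampling nodes $\mathrm w_i^\pm$ and further nodes $\mathrm v_{i,k}$, where $1\le i\le q$ and $1\le k\le\ell$. Its edges are as follows.

- Every $\mathrm w_i^+$ is joined to every $\mathrm w_j^-$ with weight $\beta/q$, where $\beta\ge0$.
- Both $\mathrm w_i^+$ and $\mathrm w_i^-$ are joined to $\mathrm v_{i,1}$ with weight $\tau/2$.
- Consecutive nodes $\mathrm v_{i,k}$ and $\mathrm v_{i,k+1}$ are joined with weight $\tau$.

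Let $\mathbf L(d,\beta)$ have the negative edge weights as off-diagonal entries. Its diagonal entry is $d$ at the sampling nodes and the weighted degree at the other nodes. It is the standard Laplacian if $d=\beta+\tau/2$.

Let $\mathbf J(r)$ be the symmetric tridiagonal matrix of order $\ell+1$ with diagonal $(r,2\tau,\dots,2\tau,\tau)$ and off-diagonal $-(\tau/\sqrt2,\tau,\dots,\tau)$. Let $\rho_r$ be its spectral measure at the first unit vector.

We split the signals into odd and even parts under the exchange $\mathrm w_i^+\leftrightarrow\mathrm w_i^-$. We split each part further into signals that are constant in $i$ and signals with mean zero in $i$. On the odd signals, $\mathbf L(d,\beta)$ acts as multiplication by $d+\beta$ and by $d$, respectively. On the even signals it acts as $\mathbf J(d-\beta)$ and as $q-1$ copies of $\mathbf J(d)$. All sampling nodes therefore have the same spectral measure
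$$\mu=\frac1{2q}\big(\delta_{d+\beta}+\rho_{d-\beta}\big)+\frac{q-1}{2q}\big(\delta_d+\rho_d\big).\tag{12}$$
In particular, the global and the sequential method coincide. The unit vector $\mathrm c$ with entries $\pm1/\sqrt{2q}$ at $\mathrm w_i^\pm$ satisfies
$$\mathbf L(d,\beta)\,\mathrm E_W\mathrm c=(d+\beta)\,\mathrm E_W\mathrm c.\tag{13}$$
This eigenvector lies in the range of $\mathrm E_W$, but a single column sees it only with weight $1/(2q)$.

**Lemma 4.1.** *Let $\tau/2\le r\le\Lambda$.*

(i) *The spectrum of $\mathbf J(r)$ lies in $[0,\max\{a,r+\tau/2\}]$, and at most one eigenvalue exceeds $a$. If $r>\tau/2$, then $\mathbf J(r)$ is positive definite.*

(ii) *For $1\le k\le\ell$, every polynomial $T$ of degree at most $k$ satisfies*
$$|T(\lambda)|\le11\,k^{3/2}\,\frac\Lambda a\,e^{kg_a(\lambda)}\,\|T\|_{\rho_r},\qquad\lambda\in\mathbb R .$$

*Proof.* (i) Rescaling the first coordinate changes the two entries $-\tau/\sqrt2$ into $-\tau/2$ in the first row and $-\tau$ in the second. Gershgorin's theorem then gives the inclusion. In particular, the spectrum of $\mathbf J(\tau/2)$ lies in $[0,a]$. Since $\mathbf J(r)$ is a positive semidefinite perturbation of it of rank at most one, at most one eigenvalue exceeds $a$. If $r>\tau/2$, a null vector would have first entry zero, and the three-term recurrence would force it to vanish.

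(ii) Put $\xi=2\lambda/a-1$, and let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. The orthonormal polynomials of $\rho_r$ are $Q_0=1$ and
$$Q_j(\lambda)=\frac{\sqrt2(\lambda-r)}\tau\,U_{j-1}(\xi)-\frac1{\sqrt2}\,U_{j-2}(\xi),\qquad1\le j\le\ell .$$
We have $|U_j(\xi)|\le(j+1)e^{jg_a(\lambda)}$ and $|\lambda-r|/\tau\le2e^{g_a(\lambda)}+4\Lambda/a$. Hence $|Q_j(\lambda)|\le10j(\Lambda/a)e^{jg_a(\lambda)}$ for $j\ge1$. Expand $T$ in the $Q_j$ and apply the Cauchy–Schwarz inequality. ∎

### 4.2. The lower bound

Let $m,N\ge2$ and $h=\log N/(2m)$. Let $\tilde h$ be the point of $[1/m,\log m]$ nearest to $h$. The monotonicity of $R$ and (9) imply
$$mR(x,\tilde h)\le mR(x,h)+2(1+\Lambda/x).\tag{14}$$
We denote by $G_{m,N}$ the graph above with
$$q=\lfloor N/2\rfloor,\quad \ell=m,\quad a=\frac{\Lambda}{\cosh^2(\tilde h/2)},\quad d=\frac\Lambda2+\frac\tau4,\quad\beta=\frac\Lambda2-\frac\tau4 .$$
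It is connected, $\mathbf L(d,\beta)$ is its standard Laplacian, and $d+\beta=\Lambda$. By Lemma 4.1(i), the remaining spectrum is contained in $[0,a]\cup\{\lambda_1,\lambda_2\}$ for some $\lambda_1,\lambda_2\in[0,3\Lambda/4]$. The graph does not depend on the kernel.

**Lemma 4.2.** *Let $P$ be the orthonormal polynomial of degree $m$ of the measure (12) for $G_{m,N}$. Then, with an absolute constant $C$,*
$$\frac{P(\Lambda)}{|P(-x)|}\ge m^{-C}e^{-mR(x,\tilde h)}\qquad\text{for all }x>0.$$

*Proof.* Write $\mu=\tilde\mu+\frac1{2q}\delta_\Lambda$. By (12), $\tilde\mu\ge\rho_r/4$ for $r=d$ or $r=\tau/2$. The choice of $\tilde h$ gives $\Lambda/a\le m$. It also shows that the distance $\Delta$ from $\Lambda$ to the support of $\tilde\mu$ is at least $\Lambda/(5m^2)$. Lemma 4.1(ii) and (7) yield
$$|P(-x)|\le m^Ce^{m\Psi(x,\tilde h)}.$$
It remains to prove $P(\Lambda)\ge m^{-C}e^{m\tilde h}$.

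Let $\tilde P$ be the orthonormal polynomial of degree $m$ of $\tilde\mu$, and put $I=\int\tilde P(\lambda)(\Lambda-\lambda)^{-1}d\tilde\mu$. If $\deg T\le m$, then $(T(\Lambda)-T(\lambda))/(\Lambda-\lambda)$ is orthogonal to $\tilde P$. Hence
$$T(\Lambda)\,I=\int\frac{\tilde P(\lambda)T(\lambda)}{\Lambda-\lambda}\,d\tilde\mu(\lambda).$$
The choice $T=\tilde P$ gives $\tilde P(\Lambda)I\ge1/\Lambda$. Next take $T(\lambda)=(\lambda-\lambda_1)(\lambda-\lambda_2)T_{m-2}(2\lambda/a-1)$, where $T_{m-2}$ is the Chebyshev polynomial of the first kind. Then $|T|\le\Lambda^2$ on the support of $\tilde\mu$, and $T(\Lambda)\ge\Lambda^2e^{(m-2)\tilde h}/32$. This gives $|I|\le32e^{-(m-2)\tilde h}/\Delta$. Since $e^{\tilde h}\le m$, we obtain
$$|\tilde P(\Lambda)|\ge m^{-C}e^{m\tilde h}.$$

We now restore the atom at $\Lambda$, as in Uvarov's formula [22]. Let $K_k$ be the maximum of $T(\Lambda)^2/\|T\|_\mu^2$ over nonzero polynomials of degree at most $k$. Define $\tilde K_k$ in the same way for $\tilde\mu$. Then $1/K_k=1/\tilde K_k+1/(2q)$, and therefore
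$$P(\Lambda)^2=K_m-K_{m-1}=\frac{\tilde P(\Lambda)^2}{\big(1+\frac{\tilde K_m}{2q}\big)\big(1+\frac{\tilde K_{m-1}}{2q}\big)}.$$
By Lemma 4.1(ii), $\tilde K_{m-1}\le\tilde K_m\le m^Ce^{2m\tilde h}\le m^Ce^2N$. The denominator is thus at most $m^C$. Finally, $P(\Lambda)>0$ because all zeros of $P$ are smaller than $\Lambda$. ∎

**Theorem 4.3.** *Let $m,N\ge2$ and $h=\log N/(2m)$. Put*
$$B(m,N)=\begin{cases}e^{-mR(\epsilon,h)}&\text{for the spline kernel},\\[1mm] \min_{x>0}e^{tx-mR(x,h)}&\text{for the diffusion kernel}.\end{cases}$$
*In the diffusion case, assume $m\ge t\Lambda$. Then, for $\mathrm{kr}\in\{\mathrm{gbl},\mathrm{sbl}\}$,*
$$m^{-C}B(m,N)\le\mathcal E^{(\mathrm{kr})}(m,N)\le m^CB(m,N).$$
*On $G_{m,N}$ both methods use the same polynomial $p$, and*
$$(-1)^m\big(\phi(\Lambda)-p(\Lambda)\big)\ge m^{-C}B(m,N).\tag{15}$$

*Proof.* By (13), the lower bound for $\mathcal E^{(\mathrm{kr})}$ follows from (15).

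We start with the spline kernel. For the upper bound we use Theorem 3.2 with $x=\epsilon m/(m+1)$. Then $\phi(-x)=((m+1)/\epsilon)^s$, and (8) gives $mR(x,h)\ge mR(\epsilon,h)-1$.

For (15) we use (5) with $\lambda=\Lambda$ and $x=\epsilon$. The integral equals $\mathbb E[S^{s-1}]/\Gamma(s)$, where $S$ has density $f$. We can realize $S$ so that $Z/(\Lambda+\epsilon)\le S\le Z/\epsilon$, where $Z$ is a sum of $m+1$ independent exponential variables of rate one. Since $\mathbb E[Z^{s-1}]=\Gamma(m+s)/m!$, the integral is at least $m^{-C}$. Lemma 4.2 and (14) now give (15).

For the diffusion kernel, (8) shows that the minimizer of $tx-mR(x,h)$ solves $x(x+a)=(m/t)^2$ for some $a\le\Lambda$. As $m/t\ge\Lambda$, this minimizer is at least $\Lambda/2$, for every value of $h$. Inserting it in Theorem 3.2 gives the upper bound.

For (15) we take $\lambda=\Lambda$ in (5) and choose $x>0$ such that the mean of $f$ is $t$:
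$$\frac1{\Lambda+x}+\sum_{j=1}^m\frac1{\theta_j+x}=t .$$
This is possible because the left side is at least $(m+1)/\Lambda>t$ at $x=0$. The solution satisfies $tx\le m+1$. The density $f$ is log-concave, and its standard deviation is at most its mean $t$. A log-concave density of variance one is at least $1/8$ at its mean [12, Lemma 5.5]. Hence $f(t)\ge1/(8t)$. Using $t(\Lambda+x)\le2m+1$ and Lemma 4.2, we get
$$(-1)^m\big(\phi(\Lambda)-p(\Lambda)\big)\ge\frac{e^{tx}P(\Lambda)}{8(2m+1)|P(-x)|}\ge m^{-C}\min_{x'>0}e^{tx'-mR(x',\tilde h)}.$$
The last minimum is attained at a point $x'\ge\Lambda/2$. By (14), it is at least $e^{-6}B(m,N)$. ∎

**Remark 1.** By (8), $R(x,h)\le R(x,0)-h+h^2/4$. Under the assumptions of Theorem 4.3, it follows with (10) that
$$\mathcal E^{(\mathrm{kr})}(m,N)\ge m^{-C}\,e^{-(\log N)^2/(16m)}\,\sqrt N\,E_{m-1}(\phi).$$
Thus, for $N\le e^{\sqrt m}$, the bound (1) is sharp up to a power of $m$ even in the spectral norm. For very large $N$ it is not, since Theorem 3.2 and (9) give a bound independent of $N$.

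## 5. Thresholds for positive definiteness

By (13), the collocation matrix on $G_{m,N}$ has the eigenvalue $p(\Lambda)$ with eigenvector $\mathrm c$. For even $m$, (15) makes this eigenvalue negative once $B(m,N)$ exceeds $\phi(\Lambda)$ by a power of $m$. Condition (4) is therefore nearly necessary.

### 5.1. Variational spline kernels

**Theorem 5.1.** *Let $\phi(\lambda)=(\lambda+\epsilon)^{-s}$ with fixed $s,\epsilon,\Lambda>0$, and let $\mathrm{kr}\in\{\mathrm{gbl},\mathrm{sbl}\}$. If $\epsilon<\Lambda$, then*
$$\lim_{N\to\infty}\frac{m^{(\mathrm{kr})}(N)}{\log N}=\frac1{4\operatorname{artanh}\sqrt{\epsilon/\Lambda}}.$$
*If $\epsilon>\Lambda$, then $m^{(\mathrm{kr})}(N)$ is bounded in $N$.*

*Proof.* If $\epsilon>\Lambda$, then $R(\epsilon,h)\ge\log(\epsilon/\Lambda)>0$. By Theorem 4.3, condition (4) holds for all large $m$, uniformly in $N$.

Let $\epsilon<\Lambda$. The strictly decreasing function $R(\epsilon,\cdot)$ vanishes at $h_*=2\operatorname{artanh}\sqrt{\epsilon/\Lambda}$. Fix $\delta\in(0,1)$. For all $m\ge(1+\delta)\log N/(2h_*)$ we have
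$$R(\epsilon,h)\ge R\big(\epsilon,h_*/(1+\delta)\big)>0 .$$
Hence (4) holds for all these $m$ once $N$ is large.

Now let $m$ be the largest even integer not exceeding $(1-\delta)\log N/(2h_*)$. Then $R(\epsilon,h)\le R(\epsilon,h_*/(1-\delta))<0$. By (15), $p(\Lambda)\to-\infty$ on $G_{m,N}$ as $N\to\infty$. Since $\delta$ was arbitrary, the limit follows. ∎

The bound (1) gives the same expression with $\operatorname{arsinh}$ in place of $\operatorname{artanh}$. For small $\epsilon/\Lambda$ it is thus almost optimal, but it does not detect the transition at $\epsilon=\Lambda$.

**Remark 2.** For $\epsilon<\Lambda/3$, the limit is already attained on graphs of bounded degree. Let $\mathbf A$ be the adjacency matrix of a vertex-transitive $k$-regular graph on $q$ nodes whose nontrivial eigenvalues have modulus at most $k/12$. For a suitable fixed $k$ and all large $N$, such graphs exist with $N/C\le2q\le N$ [13]. Join $\mathrm w_i^+$ and $\mathrm w_j^-$ with weight $\beta\mathbf A_{i,j}/k$ instead of $\beta/q$.

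An eigenvalue $k\chi$ of $\mathbf A$ then contributes $d+\beta\chi$ and the eigenvalues of $\mathbf J(d-\beta\chi)$. If $a\ge2\Lambda/3$, Lemma 4.1(i) places the whole spectrum except $\Lambda$ in $[0,a]$. The measure $\tilde\mu$ dominates one half of an average of measures $\rho_r$, so the proof of Lemma 4.2 still applies. In the proof of Theorem 5.1, $a$ tends to $\Lambda-\epsilon>2\Lambda/3$ as $N\to\infty$ and then $\delta\to0$.

### 5.2. Diffusion kernels

For $h\in[0,\infty]$ define
$$\Phi(h)=\max_{x>0}\frac{R(x,h)}{1+x/\Lambda}.$$
This function is positive, nonincreasing and independent of $\Lambda$. It is Lipschitz continuous on $[0,\infty)$ by (8). It is also continuous at infinity: (9) gives uniform convergence for $x\ge\Lambda/2$, and for smaller $x$ we have $R(x,h)\le R(\Lambda/2,h)<0$ when $h$ is large.

For each $\kappa\in[0,\infty]$, the left side of the equation
$$c\,\Phi\Big(\frac{\kappa}{2c}\Big)=1$$
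increases continuously and strictly from $0$ to $\infty$ with $c>0$. We denote the unique solution by $c(\kappa)$. Its extreme values are
$$c(0)=\min_{u>0}\frac{\cosh^2(u/2)}{u}=1.1167\ldots,\qquad c(\infty)=\min_{u>1}\frac{1+u}{\log u}=3.5911\ldots$$
The second constant also describes the real zeros of the Taylor polynomials of the exponential function [21].

**Theorem 5.2.** *Let $\phi(\lambda)=e^{-t\lambda}$ and $\mathrm{kr}\in\{\mathrm{gbl},\mathrm{sbl}\}$, and fix $\Lambda$. Suppose that $t\to\infty$ and that $N=N(t)\ge2$ satisfies $\log N/(t\Lambda)\to\kappa\in[0,\infty]$. Then*
$$\frac{m^{(\mathrm{kr})}(N)}{t\Lambda}\longrightarrow c(\kappa).$$

*Proof.* Let $c_1>c(\kappa)$. There are $x,\delta>0$ such that $R(x,\kappa/(2c_1))>(1+x/\Lambda)/c_1+\delta$. By the continuity and monotonicity of $R$ in $h$, for large $t$ and all $m\ge c_1t\Lambda$ we have
$$mR(x,h)\ge t(\Lambda+x)+\delta m .$$
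Theorem 3.2 then bounds the error by $45m^3(1+\Lambda/x)e^{-\delta m}\phi(\Lambda)$. Hence (4) holds for all these $m$ when $t$ is large.

Now let $1<c_2<c(\kappa)$, and choose even $m$ with $m/(t\Lambda)\to c_2$. Then $h\to\kappa/(2c_2)$. For some $\delta>0$ and large $t$ we therefore have $m\Phi(h)\le(1-\delta)t\Lambda$. This implies $mR(x,h)\le(1-\delta)t(\Lambda+x)$ for every $x>0$, so that
$$B(m,N)\ge e^{\delta t\Lambda}\phi(\Lambda).$$
By (15), $p(\Lambda)/\phi(\Lambda)\to-\infty$ on $G_{m,N}$. ∎

### 5.3. Consequences for the kernel predictors

The coefficients of the regularized least squares predictor in [8] solve a system with the matrix $\mathrm E_W^*\mathrm Y_m^{(\mathrm{kr})}+\gamma|W|\mathbf I$. The examples above can make this system unsolvable.

**Corollary 1.** *Consider the failing graphs $G_{m,N}$ in the proof of Theorem 5.1 or 5.2, with $N$ or $t$ sufficiently large. Let $0\le\gamma N\le\phi(\Lambda)$, which includes interpolation. After all edge weights are multiplied by a suitable $\alpha\in(0,1]$, the system at step $m$ has no solution for the labels $\pm1$ at the nodes $\mathrm w_i^\pm$. This holds for both methods.*

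*Proof.* Scaling multiplies all eigenvalues and all interpolation nodes $\theta_j$ by $\alpha$. The eigenvalue of the collocation matrix belonging to $\mathrm c$ is therefore continuous in $\alpha$, and it tends to $\phi(0)>0$ as $\alpha\to0$. At $\alpha=1$ it is $p(\Lambda)<-\phi(\Lambda)$. Hence it equals $-\gamma|W|$ for some $\alpha$. The system matrix is then symmetric, and the nonzero label vector lies in its null space. It is thus not in its range. ∎

Table 1 compares the methods. The first row is [8, Theorem 3.1]. The spectral error of Chebyshev interpolation is at most $O(\log m)E_{m-1}(\phi)$. The second row therefore follows from (10) and the upper-bound arguments above with $h=0$.

| Method | Spline kernel, $\epsilon<\Lambda$, $N\to\infty$ | Diffusion kernel, worst $N$, $t\to\infty$ |
|---|---|---|
| cbl | never fails | never fails |
| cheb | bounded in $N$ | at most $(1.1167\ldots+o(1))\,t\Lambda$ |
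| gbl, sbl | $\sim\log N/(4\operatorname{artanh}\sqrt{\epsilon/\Lambda})$ | $\sim3.5911\ldots\,t\Lambda$ |

*Table 1. The last step at which the collocation matrix can fail to be positive definite.*

## 6. A lower bound for all decoupled methods

One may try to avoid the loss in the spectral norm by a better choice of polynomials. We call a method *decoupled* if it returns columns $p_{\mathrm w}(\mathbf L)e_{\mathrm w}$, where the polynomials $p_{\mathrm w}$ have degree at most $m$ and are arbitrary functions of $\phi$, $\Lambda$, $m$, $N$ and the diagonal moments
$$e_{\mathrm w'}^*\mathbf L^ke_{\mathrm w'},\qquad \mathrm w'\in W,\quad0\le k\le2m .$$
These moments determine all inner products within the individual Krylov spaces. All methods in [8] except the classical block Lanczos method are decoupled.

In this section we use that the diagonal of a graph Laplacian is unrestricted, as in Section 2.1.

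**Theorem 6.1.** *Let $\phi(\lambda)=(\lambda+\epsilon)^{-s}$ with a positive integer $s$, and let $2\Lambda/3<a<\Lambda$. There are $\omega\in(0,1)$ and $c_0>0$, depending only on $s,\epsilon,a,\Lambda$, with the following property. For every $m\ge1$ and every even $N$ that is large enough in terms of $m$ and these parameters, there is a graph Laplacian $\mathbf L_0$ with spectrum in $[0,a]$ and with $N$ sampling nodes such that every decoupled method satisfies*
$$\mathcal E_0^{\,\omega}\;\mathcal E_{\max}^{\,1-\omega}\ge c_0\,m^{-3/2}e^{-mg_\Lambda(-\epsilon)}.\tag{16}$$
*Here $\mathcal E_0$ is its spectral error on $\mathbf L_0$. The quantity $\mathcal E_{\max}$ is any finite upper bound for its spectral error on all graph Laplacians with spectrum in $[0,\Lambda]$ and $N$ sampling nodes.*

*Proof.* We use the matrices of Section 4.1 with
$$q=N/2,\qquad\ell=m+s,\qquad d=(\Lambda+\tau)/2,\qquad0\le\beta\le\Lambda-d .$$
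Then $d-\beta\ge\tau$ and $d+\tau/2<a$. By Lemma 4.1(i), the spectra of $\mathbf J(d)$ and $\mathbf J(d-\beta)$ lie in $(0,a]$. Put $\mathbf L_0=\mathbf L(d,0)$. Its spectrum lies in $[0,a]$, and its sampling nodes have the measure $\mu_0=(\delta_d+\rho_d)/2$.

We first perturb $\mathbf L(d,\beta)$ so that it has exactly the same diagonal moments as $\mathbf L_0$. Let $-b_1,\dots,-b_m$ be the first off-diagonal entries of $\mathbf J$, and let $\alpha_1,\dots,\alpha_{m-1}$ be the diagonal entries following the first one. We vary these $2m-1$ numbers, in the same way on every path and symmetrically in $\mathrm w_i^\pm$. Formulas (12) and (13) remain valid, and the first moment of $\mu$ is always $d$.

The moments of $\mu$ of orders $2,\dots,2m$ are polynomials in these parameters, in $\beta$ and in $1/q$. At $1/q=0$ they do not depend on $\beta$, and for the unperturbed parameters they equal the moments of $\mu_0$. Order the parameters as $b_1,\alpha_1,b_2,\dots,b_m$. The moment of $\rho_d$ of order $2k$ is $(b_1\cdots b_k)^2$ plus a function of the parameters preceding $b_k$. Its moment of order $2k+1$ is $(b_1\cdots b_k)^2\alpha_k$ plus a function of those preceding $\alpha_k$. The Jacobian at $1/q=0$ is thus triangular and invertible.

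We apply the implicit function theorem, uniformly for $\beta$ in its compact interval. For large $q$, a perturbation that tends to zero with $1/q$ makes all moments up to order $2m$ equal to those of $\mu_0$. For large $q$ it also preserves the signs of the off-diagonal entries and keeps the spectra of both tridiagonal matrices inside $(0,\Lambda)$. We obtain graph Laplacians $\mathbf L_\beta$ with spectrum in $[0,\Lambda]$.

A decoupled method chooses the same polynomials $p_{\mathrm w}$ for $\mathbf L_0$ and for all $\mathbf L_\beta$. Let $\bar p$ be their mean, and let $\mathrm Y$ be the output for $\mathbf L_\beta$. By (13),
$$\mathrm c^*\mathrm E_W^*\big(\phi(\mathbf L_\beta)\mathrm E_W-\mathrm Y\big)\mathrm c=(\phi-\bar p)(d+\beta).$$
As $d+\beta$ covers $[a,\Lambda]$, we have $|\phi-\bar p|\le\mathcal E_{\max}$ on this interval. On $\mathbf L_0$, every column error $\|\phi-p_{\mathrm w}\|_{\mu_0}$ is at most $\mathcal E_0$. Hence $\|\phi-\bar p\|_{\mu_0}\le\mathcal E_0$.

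The polynomial $T(\lambda)=1-(\lambda+\epsilon)^s\bar p(\lambda)$ has degree at most $m+s$ and satisfies $T(-\epsilon)=1$. The preceding bounds and Lemma 4.1(ii) give
$$|T|\le Cm^{3/2}\mathcal E_0\ \text{ on }[0,a],\qquad|T|\le C\,\mathcal E_{\max}\ \text{ on }[a,\Lambda].$$
The function $\log|T|-(m+s)g_\Lambda$ is subharmonic and bounded above on the complement of $[0,\Lambda]$ in the Riemann sphere. Let $\omega\in(0,1)$ be the harmonic measure of $[0,a]$ at the point $-\epsilon$ of this domain. The two-constants theorem [16, Section 4.3] yields
$$-(m+s)\,g_\Lambda(-\epsilon)\le\omega\log\big(Cm^{3/2}\mathcal E_0\big)+(1-\omega)\log\big(C\,\mathcal E_{\max}\big),$$
which implies (16). ∎

**Remark 3.** Suppose that a decoupled method has the Chebyshev rate $\mathcal E_{\max}=e^{-mg_\Lambda(-\epsilon)+o(m)}$, uniformly in $N$. By (16), its error on the matrices $\mathbf L_0$ is then at least $e^{-mg_\Lambda(-\epsilon)-o(m)}$. It gains nothing in the exponent from their shorter spectral interval.

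The classical block Lanczos method does gain. Its spectral error is at most twice the best approximation error on any interval that contains the spectrum [23]. It therefore has the exponent $g_\Lambda(-\epsilon)$ on all graphs and the larger exponent $g_a(-\epsilon)$ on $\mathbf L_0$. No decoupled method has both properties.

## 7. Conclusion

The three block Lanczos methods share the Frobenius estimate (1), but they differ in the spectral norm. For the global and the sequential method, we have determined the worst-case spectral error up to a power of $m$, for spline kernels and for diffusion kernels with $m\ge t\Lambda$. This gives the exact leading term of the positive definiteness threshold for splines with $\epsilon<\Lambda$ as $N\to\infty$, and for diffusion kernels as $t\to\infty$. For splines of integer order and large $N$, the inner products between different columns give the classical method a guarantee that no decoupled method can match.

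These are worst-case statements about weighted graphs. The powers of $m$ have not been optimized, and in Theorem 5.1 and in the case $\kappa>0$ of Theorem 5.2 the number of sampling nodes grows at least exponentially with $m$. We have not determined the thresholds for unweighted graphs of a prescribed maximal degree, or the spline threshold at $\epsilon=\Lambda$.
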